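# What the bootstrap stability of a cluster certifies

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean Jaccard similarity $\bar J$ between a cluster and its best match in reclustered bootstrap samples is a standard check of cluster validity, but it is interpreted by rules of thumb. Here it is calibrated for all clustering methods whose clusters have bounded Vapnik–Chervonenkis dimension, including all partitioning and hierarchical methods. For large i.i.d. samples there is a non-random partition of the sample space whose number of cells is bounded independently of the distribution, the dimension and the sample size. With high probability, and up to an arbitrarily small error, it satisfies the following for every cluster holding at least a fixed fraction of the data:

- the purity of the cluster with respect to the partition is at least $1-\frac{9e}{8}(1-\bar J)$,
- at most a fraction $e(1-\bar J)$ of the cluster lies in cells in which it has a vanishing share.

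Both constants are optimal, and $1-1/e\approx0.632$ is the exact threshold above which stability forces population structure even for small clusters. In block models the partition can be taken to be the true classes. Under high-dimensional isotropic noise and for rotation invariant methods, it can be taken to depend on the signal alone. The bounds on the number of cells and on the sample size are very large, so the results are asymptotic in nature.

**AMS subject classification:** Primary 62H30; secondary 62G09.

**Keywords:** cluster validation, Jaccard coefficient, bootstrap, Finner's inequality, weak regularity, stochastic block model

## 1 Introduction

A cluster that reappears under resampling is commonly taken to be real. To see that this needs qualification, draw $n$ points from the $p$-dimensional standard normal distribution, with $n$ and $p$ large. Split them by the hyperplane through the origin that is orthogonal to the most outlying point. An independent sample gives an unrelated split, so both clusters are artifacts.

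A bootstrap sample, however, contains the most outlying point with probability about $1-1/e$, and then both clusters are recovered exactly. Otherwise their best Jaccard similarity is about $1/3$. The mean similarity therefore tends to $1-2/(3e)\approx0.755$.

This mean, $\bar J$, was proposed by Hennig (2004, Section 7) as a practical companion to the dissolution point; see also Hennig (2007, 2008). It applies to single clusters and to arbitrary methods, and it needs no rule for classifying new points. The documentation of its implementation (Hennig, 2026) suggests $0.75$ as the mark of a valid cluster and $0.85$ as that of a highly stable one. The two artifacts reach the first mark. Could a more cunning method reach the second, or even $0.99$, on the same noise?

Spurious stability has been observed in simulations (Șenbabaoğlu, Michailidis and Li, 2014), but existing theory does not answer this question. The results of Ben-David, von Luxburg and Pál (2006) and Shamir and Tishby (2010), surveyed by von Luxburg (2010), concern minimizers of an objective function, compared across independent samples from a fixed distribution. The certificates of Meilă and Zhang (2021) also need an objective function. Soloff, Barber and Willett (2024) and Barber and Samworth (2026) show that averaging over resamples makes arbitrary algorithms stable, which is a different matter from what observed stability implies.

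The closest work is on stability selection. Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) bound the selection frequency of a variable by means of disjoint half samples. Taeb, Shah and Chandrasekaran (2020) extend this to subspaces. For overlapping resamples, the frequency of a fixed event is controlled by the bounds of Gavinsky et al. (2015); see also the preprint arXiv:2612.31638.

Cluster validation has three further difficulties. A cluster is a subset of the sample, with no identity outside it. Both the cluster and its match in each resample are chosen after all the data have been seen. Finally, $\bar J$ gives credit for partial matches.

This paper determines what $\bar J$ guarantees in spite of these difficulties. Section 2 introduces two measures of how far a cluster is explained by a partition that was fixed before the data were drawn:

- Its *purity* is the average share that the cluster has in the cells of its own points.
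- Its *diffuse fraction* is the part of the cluster lying in cells in which this share is small.

Section 3 bounds both in terms of $\bar J$, with optimal constants, for large i.i.d. samples and methods of bounded Vapnik–Chervonenkis dimension. Section 4 identifies the partition in two models, so that stability becomes a certificate of agreement with the true structure. Section 5 discusses the scope of the results, and the longer proofs are collected in Section 6.

## 2 Stability concepts

### 2.1 Clustering methods and the stability statistic

Write $[n]=\{1,\dots,n\}$. Unless stated otherwise, $X_1,\dots,X_n$ are i.i.d. with law $P$ on an arbitrary measurable space $\mathcal X$. All sets and maps are assumed measurable.

Following Hennig (2004), a general clustering method (GCM) $E$ assigns to each tuple $(x_1,\dots,x_N)$ a collection of subsets of $[N]$, its clusters.

**Definition 2.1** *A GCM has **dimension at most $d$** if each of these collections has Vapnik–Chervonenkis dimension at most $d$. That is, there are no $d+1$ points all of whose subsets arise as intersections with clusters.*

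Methods with disjoint clusters have dimension at most 1, whatever the number of clusters or of unassigned points. Hierarchies have dimension at most 2. Methods with at most $k$ overlapping clusters have dimension at most $\log_2k$. Some such restriction is necessary, since a method that returns all subsets makes every set perfectly stable.

A resample is $X^*=(X_{I_1},\dots,X_{I_N})$, where the index vector $I$ is independent of the data. Three schemes are covered, each with a *rate* $q$:

- the bootstrap, with $n$ independent uniform indexes and $q=1-1/e$,
- the bootstrap with repetitions removed, again with $q=1-1/e$,
- subsetting, with $\lfloor qn\rfloor$ distinct indexes in random order, for a fixed $q\in(0,1)$.

Put $\kappa=1/(1-q)$, so that $\kappa=e$ for the bootstrap. The three similarity coefficients discussed by Hennig (2004) are

$$\gamma(C,D)=\frac{|C\cap D|}{|C\cup D|},\qquad \gamma_1(C,D)=\frac{2|C\cap D|}{|C|+|D|},\qquad \gamma_2(C,D)=\frac{|C\cap D|^2}{|C||D|}.$$

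The first is the Jaccard coefficient. All are set to 0 if one of the sets is empty, as is a maximum over no clusters.

**Definition 2.2** *For $C\subseteq[n]$ let $C^*=\{j\in[N]:I_j\in C\}$. With $\mathbb E^*$ denoting expectation given the data, the **stabilities** of $C$ are*

$$\bar J(C)=\mathbb E^*\max_{D\in E(X^*)}\gamma(C^*,D),\qquad \bar J_2(C)=\mathbb E^*\max_{D\in E(X^*)}\gamma_2(C^*,D).$$

Averaging over $B$ resamples estimates these with standard deviation at most $1/(2\sqrt B)$.

### 2.2 Purity and the diffuse fraction

**Definition 2.3** *Let $\mathcal G$ be a partition of $[n]$ and $\emptyset\ne C\subseteq[n]$. For $i$ in the cell $G$, let $g_i=|C\cap G|/|G|$. The **purity** of $C$ and its **diffuse fraction** at level $t$ are*

$$\pi(C,\mathcal G)=\frac1{|C|}\sum_{i\in C}g_i,\qquad \nu_t(C,\mathcal G)=\frac{|\{i\in C:g_i\le t\}|}{|C|}.$$

*A partition of $\mathcal X$ is identified with the partition of $[n]$ that it induces through the data.*

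Purity is a cluster-wise form of the B-cubed precision of Bagga and Baldwin (1998). It equals 1 exactly when $C$ is a union of cells. Since $\pi=\sum_i g_i^2/\sum_i g_i$, it is at least $|C|/n$. This chance level is attained exactly when $C$ has the same share in every cell. High purity means that $C$ is close to a union of cells:

**Lemma 2.4** *Some union $A$ of cells of $\mathcal G$ satisfies $\gamma_1(C,A)\ge\pi(C,\mathcal G)$.*

**Proof:** Consider vectors $h\in[0,1]^n$ that are constant on cells. The function $2\sum_{i\in C}h_i-\pi(C,\mathcal G)(|C|+\sum_ih_i)$ is affine and vanishes at $h=g$. It is therefore nonnegative at some extreme point, which is the indicator of a union of cells. $\square$

## 3 General clustering methods

### 3.1 The main result

**Theorem 3.1** *Fix a resampling scheme, $d\in\mathbb N$, $\epsilon\in(0,1)$ and $t\in(0,1/e)$. There are numbers $L$ and $n_0$, depending on nothing else, with the following property.*

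*For every $n\ge n_0$, every $(\mathcal X,P)$ and every GCM of dimension at most $d$, there is a non-random partition $\mathcal G$ of $\mathcal X$ into at most $L$ cells such that, with probability at least $1-\epsilon$, all $C\subseteq[n]$ with $|C|\ge\epsilon n$ satisfy*

$$1-\pi(C,\mathcal G)\le\kappa\,(1-\bar J_2(C))+\epsilon,\tag{3.1}$$

$$1-\pi(C,\mathcal G)\le\tfrac98\kappa\,(1-\bar J(C))+\epsilon,\tag{3.2}$$

$$\nu_t(C,\mathcal G)\le\kappa\,(1-\bar J(C))+\frac{\kappa}{\log(1/t)-1}+\epsilon.\tag{3.3}$$

The partition may depend on $P$, $E$ and $n$, but not on the data. The inequalities hold for all sufficiently large subsets at once. Thus $C$ may have been selected for its high stability, or found by another method, or drawn by eye.

For the bootstrap, and apart from $\epsilon$, stabilities of $0.75$, $0.85$ and $0.95$ guarantee purities of $0.23$, $0.54$ and $0.84$. Inequality (3.2) becomes void at about $\bar J=0.673$. Inequality (3.3) reaches further.

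**Corollary 3.2** *For each scheme and each $\theta\in(q,1]$ there are $t$ and $\psi>0$ such that, for all sufficiently small $\epsilon$, the following holds on the event of Theorem 3.1. Every $C$ with $|C|\ge\epsilon n$ and $\bar J(C)\ge\theta$ has $\pi(C,\mathcal G)\ge\psi$.*

**Proof:** Put $\Delta=1-\kappa(1-\theta)>0$. Choose $t$ so that the middle term of (3.3) is $\Delta/3$, and let $\epsilon\le\Delta/3$. Then $\pi\ge t(1-\nu_t)\ge t\Delta/3$. $\square$

Since $\psi$ does not depend on $\epsilon$, the purity of small stable clusters exceeds the chance level by an arbitrarily large factor.

**Remark 3.3** *The theorem also gives a form of replicability. Fix $\theta$, and say that a sample finds a set $A\subseteq\mathcal X$ if one of its clusters has $\gamma_1$-similarity at least $1-\frac98\kappa(1-\theta)-\epsilon$ with the points in $A$. There are at most $2^L$ unions of cells. Hence, with probability at least $1-\epsilon$, the sample finds none of those whose probability of being found is below $\epsilon2^{-L}$.*

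*By Lemma 2.4, with probability at least $1-2\epsilon$, every cluster with $|C|\ge\epsilon n$ and $\bar J(C)\ge\theta$ therefore matches a fixed set that an independent sample finds again with probability at least $\epsilon2^{-L}$.*

### 3.2 An entropy inequality given the data

All three bounds come from one inequality. Let $\ell(v,w)=v\log(v/w)-v+w\ge0$. For $\lambda>0$, measure the variation of $C$ within the cells of $\mathcal G$ by

$$H_\lambda(C,\mathcal G)=\frac1n\sum_{i=1}^n\ell\big(1+\lambda1_C(i),\,1+\lambda g_i\big).$$

In a resample the same definition is used with $N$ in place of $n$.

**Theorem 3.4** *Fix a resampling scheme, $k\in\mathbb N$ and $\Lambda,\delta>0$. There are $L$ and $n_0$ such that the following holds for every $n\ge n_0$, every $(\mathcal X,P)$ and every method $\Pi$ that partitions its input into at most $k$ classes. There is a non-random partition $\mathcal G$ of $\mathcal X$ into at most $L$ cells such that, for each $\lambda\in(0,\Lambda]$,*

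$$\mathbb E\max_{C\subseteq[n]}\Big[(1-q)H_\lambda(C,\mathcal G)-\mathbb E^*H_\lambda\big(C^*,\Pi(X^*)\big)\Big]\le\delta.\tag{3.4}$$

Of the variation that $\mathcal G$ leaves unexplained, the resampled clusterings can thus explain at most a fraction $q$. This resembles the inequality of Efron and Stein (1981) and its entropy versions. Those concern a statistic fixed in advance. In (3.4) the maximum over all $2^n$ subsets stands inside the expectation, and $\mathcal G$ takes the place of the mean.

Small $\lambda$ gives (3.1) and (3.2). Large $\lambda$ gives (3.3).

### 3.3 Optimality of the constants

The example of the introduction generalizes as follows.

**Definition 3.5** *Let $X_i=(s_i,z_i)$, where $s_i\in\{0,1\}$ equals 1 with probability $h$, and $z_i\sim N(0,I_p)$ is independent of $s_i$. Let $\Phi$ be the standard normal distribution function. For $a_0,a_1\in(0,1)$ and a unit vector $u$, put*

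$$A_u=\{(s,z):\Phi(\langle z,u\rangle)\le a_s\}.$$

*The **leader method** takes $u$ to be the direction of the longest $z$ in its input. It returns two clusters: the points in $A_u$ and the points with $s=1$.*

**Theorem 3.6** *Let $n,p\to\infty$, let $C$ be the first cluster of the leader method, and let $\mathcal G_n$ be any non-random partitions with a bounded number of cells. For each scheme, the following limits hold in probability.*

*a) If $h=1$ and $a_1=a$, then $|C|/n\to a$ and $\pi(C,\mathcal G_n)\to a$. Both $\kappa(1-\bar J(C))$ and $\kappa(1-\bar J_2(C))$ tend to $1-a$. Moreover, $\nu_t(C,\mathcal G_n)\to1$ for every $t>a$.*

*b) If $h=a\le\frac12$, $a_1=\frac12$ and $a_0=\frac{a}{2-2a}$, then $|C|/n\to a$ and $\kappa(1-\bar J(C))\to\frac23$, while $\pi(C,\mathcal G_n)\le\frac1{4-4a}+o_P(1)$.*

Part a) gives asymptotic equality in (3.1) for every cluster size. Letting $a<t\to0$, it shows that the factor $\kappa$ in front of $1-\bar J$ in (3.3) cannot be reduced. It also shows that Corollary 3.2 fails at $\theta=q$. In part b), letting $a\to0$ gives the ratio $\frac34/\frac23=\frac98$, so the constant in (3.2) is optimal too.

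## 4 Models with known structure

### 4.1 Definition of models

**Definition 4.1** *a) In a **block model**, the objects have unobserved i.i.d. classes $s_i\in[L]$. Given the classes, the observations $Y_{ij}=Y_{ji}$, $i<j$, are independent, with laws that depend only on $\{s_i,s_j\}$. The diagonal is constant. A GCM acts on the matrix $(Y_{ij})$, and the resample is $(Y_{I_jI_{j'}})_{j,j'\in[N]}$.*

*b) In an **isotropic model**, $X_i=(s_i,z_i)$. The signal $s_i$ has an arbitrary law, and $z_i$ is independent of it and uniform on the unit sphere of $\mathbb R^p$. A GCM is **rotation invariant** if its output is unchanged when one orthogonal map is applied to all $z_i$.*

The first model includes noisy dissimilarities and stochastic block models of any sparsity, since the laws may depend on $n$.

The second includes mixtures of spherical normal distributions whose means lie in a subspace of codimension $p$. The signal then consists of the projection onto this subspace and the length of the residual. Every method that uses only Euclidean distances is rotation invariant.

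### 4.2 Stability results

**Theorem 4.2** *Fix a scheme and $d,\epsilon,t$ as in Theorem 3.1.*

*a) In a block model, the conclusion of Theorem 3.1 holds with $\mathcal G$ the partition into true classes. Here $n_0$ depends only on the fixed quantities and on $L$. For methods with disjoint clusters and fixed $t$, it can be taken polynomial in $L/\epsilon$.*

*b) There is $p_0$, depending only on the fixed quantities, such that for isotropic models with $p\ge p_0$ and rotation invariant methods, Theorem 3.1 holds with cells that depend on the signal alone.*

Thus $\bar J$, which is computed without knowledge of the model, gives a lower bound on the agreement between a cluster and the truth. If there is no structure at all, then $g_i=|C|/n$ for all $i$, and the bounds become ceilings on $\bar J$.

**Corollary 4.3** *In Theorem 4.2, suppose that there is only one class, or that the signal is constant. With probability at least $1-\epsilon$, every $C$ with $a=|C|/n\ge\epsilon$ satisfies*

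$$\bar J(C)\le1-\frac{8(1-a)}{9\kappa}+\epsilon,\qquad\text{and, if }a\le t,\qquad \bar J(C)\le q+\frac1{\log(1/t)-1}+\epsilon.$$

**Example 4.4** *Consider the bootstrap and a cluster of relative size $a$ whose purity is at the chance level. The table compares the limiting upper bound from (3.2) with the stability attained in Theorem 3.6 a).*

| $a$ | 1/2 | 1/3 | 1/5 | 1/10 |
|---|---|---|---|---|
| upper bound for $\bar J$ | 0.837 | 0.782 | 0.739 | 0.706 |
| attained | 0.816 | 0.755 | 0.706 | 0.669 |

*Asymptotically, the mark $0.85$ therefore excludes such artifacts for every cluster holding at most half of the data. The mark $0.75$ does so for clusters holding at most 23% of the data, but not for those holding a third. For instance, no partitioning or hierarchical algorithm finds a community with $\bar J\ge0.85$ that comprises between a tenth and a half of a large Erdős–Rényi graph, except with vanishing probability.*

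## 5 Discussion

The results separate two reasons why a stable cluster may be misleading. It may be an artifact of the particular sample, and Theorem 3.1 says how far this is possible. Or it may be a reproducible but uninteresting region of the population, such as the left half of a uniform distribution. Stability cannot exclude this, and nothing here implies that a stable cluster is separated from the other points.

Hennig (2004) noted that repeated points in bootstrap samples may be mistaken for structure, and that resampling never shows the effect of new points. The theorems cover methods that exploit either feature. They also quantify the choice of subset size. With half samples $\kappa=2$, whereas with 90% subsets $\kappa=10$, and artifacts can then have a stability above $0.9$.

There are two limitations. The proof of Theorem 3.1 gives iterated exponential bounds for $L$ and $n_0$, and the same is true of $p_0$ in Theorem 4.2 b). Also, clusters of simple shape in low dimensions are approximated by a fine grid whether they are stable or not. The theorem therefore has content mainly for high-dimensional data and flexible methods, where the possible artifacts are too many for any fixed partition to describe.

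The constant $9e/8$ is optimal over all partitions. For clusters at the chance level, the gap between the two rows in Example 4.4 remains open.

## 6 Appendix: Proofs

The proof of Theorem 3.4 has three steps. First, each resample is turned into a bounded family of predictors for a point that it does not contain. This uses the out-of-bag idea of Efron (1983) and describes a set by its values on a small sample, as in Goldreich, Goldwasser and Ron (1998). Second, the problem is reduced to an integral inequality for these predictors. Third, this inequality is proved on the cells of a weakly regular partition in the sense of Frieze and Kannan (1999).

Put $M=1+\Lambda$. The letter $c$ denotes constants depending only on $M$ and the scheme, and $n$ is assumed large in terms of the scheme. Cells of probability zero are ignored. The schemes have the following properties.

- **(R1)** The law of $I$ is invariant under permutations of $[n]$.
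- **(R2)** The number $V$ of distinct indexes exceeds $qn+1+n^{2/3}$ with probability at most $n^{-1/3}$.
- **(R3)** Two independent uniform positions in $[N]$ carry the same index with probability at most $c/n$.

For the bootstrap, $V$ has mean in $[qn,qn+1]$ and variance at most $n$. Chebyshev's inequality then gives (R2), and also $\mathbb E(1/V)\le c/n$, which is (R3) when repetitions are removed. The other assertions are immediate. By (R1) and (R3), $|C^*|/N$ has mean $|C|/n$ and variance at most $c/n$.

**Lemma 6.1 (Finner, 1992)** *Let $\xi_1,\dots,\xi_n$ be independent. Let $\omega$ have a distribution on a finite set, and let $S(\omega)\subseteq[n]$ contain each given index with probability at most $q'$. If $T_\omega$ is a function of $(\xi_i)_{i\in S(\omega)}$, bounded and bounded away from zero, then*

$$\mathbb E_\xi\exp\Big(\frac1{q'}\mathbb E_\omega\log T_\omega\Big)\le\exp\Big(\frac1{q'}\mathbb E_\omega\log\mathbb E_\xi T_\omega\Big).$$

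**Proof:** The integrand is a product of powers of the $T_\omega$. The exponents of the factors that involve a given $\xi_i$ sum to at most 1. Integrate out one variable at a time, using Hölder's inequality. $\square$

**The predictors.** Fix $m\in\mathbb N$ and put $K=2^m$. Draw $I$, and then independent uniform positions $j_0,j_1,\dots,j_m\in[N]$. Let $i_0=I_{j_0}$, and let $I^\circ$ be $I$ with every occurrence of $i_0$ replaced by a blank. Put

$$\omega=(I^\circ,j_0,\dots,j_m),$$

and let $S(\omega)$ be the set of indexes in $I^\circ$. By (R1), given $\omega$, the index $i_0$ is uniform on $[n]\setminus S(\omega)$.

For $y\in\mathcal X$, apply $\Pi$ to the resample with $y$ in the blanks, and let $D_\omega(y)$ be the class of position $j_0$. For $\sigma\in\{0,1\}^m$ define

$$f_{\omega,\sigma}(y)=\min\Big\{1,\ \frac{N}{m|D_\omega(y)|}\sum_{l=1}^m\sigma_l\,1\big(j_l\in D_\omega(y)\big)\Big\},\qquad F_{\omega,\sigma}=1+\lambda f_{\omega,\sigma}.$$

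These $K$ functions depend on the data only through $(X_i)_{i\in S(\omega)}$.

For $C\subseteq[n]$, let the $l$th entry of $\sigma(C,\omega)$ be 1 if $I^\circ_{j_l}\in C$, and 0 otherwise. Put $v_i=1+\lambda1_C(i)$ and

$$\mathcal R(C)=\mathbb E^*\,\ell\big(v_{i_0},F_{\omega,\sigma(C,\omega)}(X_{i_0})\big).$$

**Lemma 6.2** *For all data and all $C$,*

$$\mathcal R(C)\le\mathbb E^*H_\lambda(C^*,\Pi(X^*))+c\big(\sqrt{k/m}+m/n\big).$$

**Proof:** Inserting $y=X_{i_0}$ restores $X^*$, so $D=D_\omega(X_{i_0})$ is the class of $j_0$ in $\Pi(X^*)$. By (R3), except with probability $cm/n$, none of $j_1,\dots,j_m$ is blank. The predictor is then the minimum of 1 and

$$\frac N{m|D|}\sum_{l=1}^m1(j_l\in C^*\cap D).$$

Given $I$ and $j_0$, this expression has mean $g^*=|C^*\cap D|/|D|$ and variance at most $N/(m|D|)$. The average of $N/|D|$ over $j_0$ is the number of classes, which is at most $k$. Truncation at 1 does not increase the error. Finally, $\ell$ is Lipschitz on $[1,M]^2$, and the average of $\ell(v_{i_0},1+\lambda g^*)$ over $j_0$ is $H_\lambda(C^*,\Pi(X^*))$. $\square$

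**A held-out set.** Let $\rho=\lceil n^{2/3}\rceil$. From now on, condition $\omega$ on the event $|S(\omega)|\le qn+\rho$. By (R2), this changes the expectation defining $\mathcal R(C)$ by at most $cn^{-1/3}$.

Generate $i_0$ in two stages: draw a uniform $\rho$-element subset $R$ of $[n]\setminus S(\omega)$, and then a uniform element of $R$. By (R1), $R$ is a uniform $\rho$-element subset of $[n]$. Given $R$, the variables $i_0$ and $\omega$ are independent, $S(\omega)$ avoids $R$, and every other index lies in $S(\omega)$ with probability at most

$$q'=\frac{qn+\rho}{n-\rho}\le q+cn^{-1/3}<1 .$$

Write $\mathbb E_\omega$ for expectation over $\omega$ given $R$, and $P_R$ for the average over $i\in R$.

Let $\mathcal G$ be any non-random partition with at most $L$ cells. On a cell $G$, put $\bar F_{\omega,\sigma}=P(F_{\omega,\sigma}\mid G)$, the mean over $y\in G$ with the data held fixed. A *selection* $\zeta$ assigns an element of $\{0,1\}^m$ to each $\omega$. Define

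$$U_\zeta(y)=\exp\Big(\frac1{q'}\mathbb E_\omega\log\frac{F_{\omega,\zeta(\omega)}(y)}{\bar F_{\omega,\zeta(\omega)}(y)}\Big),\qquad W_G=\max_\zeta P(U_\zeta\mid G).$$

These depend only on the data outside $R$, and $M^{-1/q}\le U_\zeta\le M^{1/q}$. By symmetry,

$$\Gamma=\sum_{G\in\mathcal G}P(G)\,\mathbb E(W_G-1)_+$$

does not depend on $R$.

**Lemma 6.3** *We have*

$$\mathbb E\max_C\big[(1-q)H_\lambda(C,\mathcal G)-\mathcal R(C)\big]\le c\big(\Gamma+L\sqrt m\,n^{-1/3}\big).$$

**Proof:** Fix the data, $C$ and $R$. Take $\zeta=\sigma(C,\cdot)$ and drop the subscripts of $F$, $\bar F$ and $U$. Let $\bar v$ denote the cell means of $v$ within $R$, and put $H_R=P_R[v\log(v/\bar v)]$.

Since $\bar v$ and $\bar F$ are constant on cells,

$$P_R\,\ell(v,F)=H_R-P_R[v\log(F/\bar F)]+P_R\,\ell(\bar v,\bar F)+P_R(F-\bar F).$$

The inequality $\ell(v,\bar vU)\ge0$ gives

$$\mathbb E_\omega P_R[v\log(F/\bar F)]=q'P_R[v\log U]\le q'H_R+q'P_R[\bar v(U-1)].$$

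As $\ell(\bar v,\bar F)\ge0$, it follows that

$$\mathbb E_\omega P_R\,\ell(v,F)\ge(1-q')H_R-Z_R,\tag{6.1}$$

where

$$Z_R=M\sum_G\max_\zeta\big(P_R[1_G(U_\zeta-1)]\big)_++\mathbb E_\omega\max_\sigma\big|P_R(F_{\omega,\sigma}-\bar F_{\omega,\sigma})\big|.$$

This error term does not depend on $C$.

To bound its mean, condition on the data outside $R$. The expected maximum of the absolute values of $K$ averages of $\rho$ independent centered variables, each bounded by $c$, is at most $c\sqrt{2\log(2K)/\rho}$. So the second term of $Z_R$ has mean at most $c\sqrt{m/\rho}$.

For the first term, write

$$1_G(U_\zeta-1)=\phi(\mathbb E_\omega h_{\omega,\zeta(\omega)}),\qquad h_{\omega,\sigma}=1_G\log(F_{\omega,\sigma}/\bar F_{\omega,\sigma}),\qquad \phi(x)=e^{x/q'}-1.$$

Here $\phi(0)=0$, and $\phi$ is $c$-Lipschitz on $[-\log M,\log M]$. Let $\xi_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give the first inequality in

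$$\begin{aligned}
\mathbb E\max_\zeta\big|(P_R-P)[1_G(U_\zeta-1)]\big|
&\le c\,\mathbb E\max_\zeta\Big|\frac1\rho\sum_{i\in R}\xi_i\,\mathbb E_\omega h_{\omega,\zeta(\omega)}(X_i)\Big|\\
&\le c\,\mathbb E_\omega\mathbb E\max_\sigma\Big|\frac1\rho\sum_{i\in R}\xi_ih_{\omega,\sigma}(X_i)\Big|\le c\sqrt{m/\rho}.
\end{aligned}$$

Since $P[1_G(U_\zeta-1)]\le P(G)(W_G-1)$, we obtain $\mathbb EZ_R\le c(\Gamma+L\sqrt{m/\rho})$.

Finally, fix the data and $C$ again, and let $R$ vary. We have

$$H_R=P_R[v\log v]-\sum_G\chi\big(P_R[v1_G],P_R1_G\big),\qquad\chi(x,y)=x\log(x/y),\quad\chi(0,0)=0.$$

The function $\chi$ is Lipschitz on the cone $0\le y\le x\le My$. Each average over $R$ differs from the corresponding average over $[n]$ by at most $c/\sqrt\rho$ in mean. So the mean of $H_R$ is at least $H_\lambda(C,\mathcal G)-cL/\sqrt\rho$.

Average (6.1) over $R$. Its left side becomes $\mathcal R(C)$, up to $cn^{-1/3}$. Maximizing over $C$ and taking expectations proves the lemma. $\square$

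For a selection fixed in advance, Lemma 6.1 could be applied to $U_\zeta(y)$ directly. The maximizing selection, however, depends on all the data outside $R$. The next lemma pays for this with a factor depending on $K$, and then makes the factor harmless by passing to a high power.

Define the *irregularity* of a cell by

$$\iota(G)=\sup_{A\subseteq\mathcal X}\ \mathbb E\,\mathbb E_\omega\sum_\sigma\operatorname{Cov}_G(1_A,f_{\omega,\sigma})^2,$$

where the covariance is taken under $P(\cdot\mid G)$ and the sets $A$ are non-random. It depends neither on $\lambda$ nor, by symmetry, on $R$.

**Lemma 6.4** *Let $r\in\mathbb N$, $B=M^{2/q}$ and $\eta_0=(rM^rB)^{-2}$. If $\iota(G)\le\eta_0$, then*

$$\mathbb EW_G^r\le2(4K)^{1/q}.$$

**Proof:** Put $Q=P(\cdot\mid G)$ and $\tilde F_{\omega,\sigma}=F_{\omega,\sigma}/QF_{\omega,\sigma}\in[1/M,M]$. Let $u\le B$ be any non-random probability density with respect to $Q$. Then

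$$|Q(u\tilde F_{\omega,\sigma})-1|\le M\,|\operatorname{Cov}_G(u,f_{\omega,\sigma})|.$$

Writing $u=\int_0^B1(u>x)\,dx$ and using the Cauchy–Schwarz inequality, we get

$$\mathbb E\,\mathbb E_\omega\sum_\sigma|Q(u\tilde F_{\omega,\sigma})-1|\le MB\sqrt{K\eta_0}.$$

Since $x^r\le1+rM^{r-1}|x-1|$ on $[0,M]$, it follows that

$$\mathbb E\,\mathbb E_\omega\sum_\sigma\big(Q(u\tilde F_{\omega,\sigma})\big)^r\le2K.\tag{6.2}$$

For $\mathbf y=(y_1,\dots,y_r)\in G^r$ put

$$T_\omega(\mathbf y)=\sum_\sigma\prod_{l=1}^r\tilde F_{\omega,\sigma}(y_l),\qquad\mathcal Y=\{\mathbf y:\mathbb E\,\mathbb E_\omega T_\omega(\mathbf y)\le4K\}.$$

The set $\mathcal Y$ is non-random. The left side of (6.2) is the integral of $\mathbb E\,\mathbb E_\omega T_\omega$ against the density $\prod_lu(y_l)$. Markov's inequality therefore gives

$$\int_{\mathcal Y}\prod_{l=1}^ru(y_l)\,dQ^r\ge\frac12\qquad\text{for every density }u\le B.$$

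This is a deterministic statement about all such densities. For each data set it can thus be applied to $u=U_\zeta/W_G$, where $\zeta$ is a maximizing selection. Bounding the selected product by the sum over all $\sigma$, we find

$$\frac12W_G^r\le\int_{\mathcal Y}\prod_{l=1}^rU_\zeta(y_l)\,dQ^r\le\int_{\mathcal Y}\exp\Big(\frac1{q'}\mathbb E_\omega\log T_\omega(\mathbf y)\Big)dQ^r.$$

The selection has disappeared from the right side, and $T_\omega(\mathbf y)$ depends only on $(X_i)_{i\in S(\omega)}$. By Lemma 6.1 and Jensen's inequality, the last integrand has expectation at most $(4K)^{1/q'}\le(4K)^{1/q}$ for every $\mathbf y\in\mathcal Y$. $\square$

**Proof of Theorem 3.4:** For every $\eta>0$ there is a partition with at most $2^{K/\eta}$ cells and

$$\sum_GP(G)\,\iota(G)\le\eta.\tag{6.3}$$

To see this, start with the trivial partition. While (6.3) fails, split every cell $G$ by a set $A_G$ that nearly attains $\iota(G)$. By the Cauchy–Schwarz inequality, the quantity

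$$\mathbb E\,\mathbb E_\omega\sum_\sigma\|P(f_{\omega,\sigma}\mid\mathcal G)\|_{L^2(P)}^2\in[0,K]$$

increases by at least $\sum_GP(G)\,\mathbb E\,\mathbb E_\omega\sum_\sigma\operatorname{Cov}_G(1_{A_G},f_{\omega,\sigma})^2>\eta$. So there are at most $K/\eta$ steps.

Under (6.3), the cells with $\iota(G)>\eta_0$ have total probability at most $\eta/\eta_0$. On the other cells, use $\mathbb E(W_G-1)_+\le(1+\mathbb EW_G^r)^{1/r}-1$ and Lemma 6.4. This gives

$$\Gamma\le\big(1+2(4K)^{1/q}\big)^{1/r}-1+M^{1/q}\eta/\eta_0 .$$

By Lemmas 6.2 and 6.3, the left side of (3.4) is at most

$$c\big(\sqrt{k/m}+m/n+\Gamma+L\sqrt m\,n^{-1/3}\big).\tag{6.4}$$

Choose first $m$ large, then $r$ large, then $\eta$ small, which fixes $L$, and finally $n_0$ large. None of these choices depends on $P$, $\Pi$ or $\lambda\in(0,\Lambda]$. $\square$

**Proof of Theorem 3.1:** *A family of purities.* Put

$$b(x)=\int_0^1\log(1+xu)\,du,\qquad w_\lambda(x)=\frac{b(\lambda x)}{b(\lambda)},\qquad\pi_\lambda(C,\mathcal G)=\frac1{|C|}\sum_{i\in C}w_\lambda(g_i),$$

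with $\pi_\lambda=0$ for the empty set. Since $xb(x)=(1+x)\log(1+x)-x$, the function $xw_\lambda(x)$ is convex, and summing cell by cell gives

$$H_\lambda(C,\mathcal G)=\lambda b(\lambda)\frac{|C|}n\big(1-\pi_\lambda(C,\mathcal G)\big).\tag{6.5}$$

The function $w_\lambda$ is increasing and concave, with $w_\lambda(0)=0$ and $w_\lambda(1)=1$. Moreover, $\frac x{2(1+x)}\le b(x)\le\frac x2$, $b(\lambda)\ge\log\lambda-1$, and $b(\lambda)-b(\lambda x)\le\log(1/x)$ for $0<x\le1$. Hence, for such $x$,

$$x\le w_\lambda(x)\le x+\lambda,\qquad xw_\lambda(x)\ge x-\frac1{e\,b(\lambda)}.\tag{6.6}$$

*Reduction to partitions.* Let $\tau=\epsilon^2/(16\kappa)$. By Haussler (1995), a collection of subsets of $[N]$ of dimension at most $d$ has a subcollection of size at most $k_0=e(d+1)(2e/\tau)^d$ that approximates every member within symmetric difference $\tau N$. Choose one for each output of $E$ by a fixed rule, and let $\Pi$ be the partition into its atoms. Then $\Pi$ has at most $2^{k_0}$ classes.

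Let $D$ be a nonempty union of classes of $\Pi(X^*)$, and suppose $C^*\neq\emptyset$. Put $\alpha=|C^*\cap D|/|C^*|$ and $\beta=|C^*\cap D|/|D|$. Jensen's inequality for $xw_\lambda(x)$, applied over the positions in $D$, gives

$$\pi_\lambda^*:=\pi_\lambda(C^*,\Pi(X^*))\ge\alpha\,w_\lambda(\beta).$$

We have $\alpha\beta=\gamma_2(C^*,D)$ and $\alpha,\beta\ge\gamma(C^*,D)$. By (6.6),

$$\pi_\lambda^*\ge\gamma_2(C^*,D),\qquad\pi_\lambda^*\ge\gamma(C^*,D)-\frac1{e\,b(\lambda)}.$$

Changing one element of $D$ changes $\gamma$ and $\gamma_2$ by at most $1/|C^*|$. If $|C|\ge\epsilon n$, then $|C^*|\ge\epsilon N/2$ except with probability $c/(\epsilon^2n)$. Replacing the best matching cluster by its approximation therefore yields, for large $n$,

$$\mathbb E^*\pi_\lambda^*\ge\max\Big\{\bar J_2(C),\ \bar J(C)-\frac1{e\,b(\lambda)}\Big\}-\frac\epsilon{4\kappa}.\tag{6.7}$$

*Conclusion.* Let $\lambda_1=\epsilon/2$ and $\lambda_2=1/t$. Apply Theorem 3.4 with $\Lambda=\lambda_2$ and $\delta=\epsilon^3\lambda_1b(\lambda_1)/(16\kappa)$. The maximum in (3.4) is nonnegative, as $C=\emptyset$ shows. By Markov's inequality, with probability at least $1-\epsilon$ it is at most $2\delta/\epsilon$ for both $\lambda_1$ and $\lambda_2$.

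Use (6.5) for the sample and for the resample, together with $\mathbb E^*\big||C^*|/N-|C|/n\big|\le c/\sqrt n$. For large $n$, both values of $\lambda$ and all $|C|\ge\epsilon n$, this gives

$$1-\pi_\lambda(C,\mathcal G)\le\kappa(1-\mathbb E^*\pi_\lambda^*)+\epsilon/4.\tag{6.8}$$

For $\lambda=\lambda_1$, (6.6) gives $\pi\ge\pi_\lambda-\epsilon/2$. Then (6.7) and (6.8) imply (3.1).

For any two sets, $\gamma_2\ge\gamma_1^2=4\gamma^2/(1+\gamma)^2$. Therefore

$$1-\gamma_2\le(1-\gamma)\frac{1+3\gamma}{(1+\gamma)^2}\le\frac98(1-\gamma),$$

because $9(1+\gamma)^2-8(1+3\gamma)=(3\gamma-1)^2$. So (3.1) implies (3.2).

For $\lambda=\lambda_2$, we have $1-\pi_\lambda\ge\nu_t-w_\lambda(t)$ and $w_\lambda(t)=b(1)/b(\lambda)$. Hence (6.7) and (6.8) give

$$\nu_t\le\kappa(1-\bar J(C))+\frac{b(1)+\kappa/e}{b(\lambda)}+\frac\epsilon2.$$

Since $b(1)+\kappa/e\le\frac12+\kappa/e\le\kappa$ and $b(\lambda)\ge\log(1/t)-1$, this proves (3.3). $\square$

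**Proof of Theorem 3.6:** Put $u_i=z_i/\|z_i\|$. In both cases $P(A_u)=\mathbb Ea_s=a$. Let $\pi_0=\mathbb Ea_s^2/a$.

Consider the cells $G$ of $\mathcal G_n$, the set $\{s=1\}$, the sets $A_{u_i}$ and all their pairwise intersections. There are $O(n^2)$ of these, and each depends on at most two observations. By the inequality of Hoeffding (1963), which holds for sampling with and without replacement, their frequencies in the sample and in the resample are uniformly within $o_P(1)$ of their probabilities.

Lengths and directions are independent, so the leader's direction $u$ is uniform. With probability tending to $q$, the resample contains the leader, and then $C^*$ is recovered exactly. Otherwise the resample uses an independent uniform direction $u'$. Since $\langle u,u'\rangle\to0$, we get $P(A_u\cap A_{u'})\to a\pi_0$. The first cluster of the resample then has limiting similarities $\gamma=\pi_0/(2-\pi_0)$ and $\gamma_2=\pi_0^2$ with $C^*$.

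In case a), $\pi_0=a$. The second cluster is the whole resample and has $\gamma,\gamma_2\to a$, so it is the better match. In case b), $\pi_0=1/(4-4a)\le\frac12$, and the second cluster has $\gamma\to\frac13\ge\pi_0/(2-\pi_0)$. This gives the stated stabilities.

Now let $\varphi_u(s,z)=1_{A_u}(s,z)-a_s$. The operator norm of $\mathbb E[\varphi_u\otimes\varphi_u]$ on $L^2(P)$ is at most its Hilbert–Schmidt norm. Hence

$$\sup_G\mathbb E\langle1_G,\varphi_u\rangle^2\le\big(\mathbb E\langle\varphi_u,\varphi_{u'}\rangle^2\big)^{1/2}\to0.$$

So in every cell of non-negligible probability, the share of $C$ is $P(a_s\mid G)+o_P(1)$. In case a) this is $a+o_P(1)$, which gives the claims about $\pi$ and $\nu_t$. In case b), Jensen's inequality gives $\pi(C,\mathcal G_n)\le\pi_0+o_P(1)$. $\square$

**Proof of Theorem 4.2:** a) To fill the blanks of $\omega$ with a new object, one needs only its observations with the objects in $S(\omega)$. So $f_{\omega,\sigma}$ is a function of these, and Lemma 6.2 is unchanged.

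Fix $R$, and condition on the classes of the objects outside $R$ and on the observations among them. The vectors $(s_i,(Y_{ij})_{j\notin R})$, $i\in R$, are then i.i.d. Lemma 6.3 holds with these vectors in place of the $X_i$, their conditional law in place of $P$, and the classes as cells.

Within a cell, the coordinates $Y_{ij}$, $j\notin R$, are independent, and $F_{\omega,\sigma}$ uses only those with $j\in S(\omega)$. Lemma 6.1, applied to these coordinates, shows that $U_\zeta$ has mean at most 1 on each cell, for every selection $\zeta$. Thus $\Gamma=0$. With $m=\lceil n^{1/3}\rceil$, the bound (6.4) becomes $c(\sqrt k+L)n^{-1/6}$, and the proof of Theorem 3.1 applies.

If the clusters are disjoint, $\Pi$ can instead consist of the clusters larger than $\tau N$ and one class for all remaining points. The smaller clusters are within $\tau N$ of the empty set, so (6.7) still holds. Then $k\le1+1/\tau$, and all requirements on $n$ are polynomial in $L/\epsilon$.

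b) Let $\iota_0(G)$ be defined like $\iota(G)$, but using only sets $A$ that depend on the signal alone. The splitting argument for (6.3) gives a partition into such sets with $\sum_GP(G)\iota_0(G)\le\eta$. It suffices to show that its cells satisfy

$$\iota(G)\le2\iota_0(G)+2K/p,\tag{6.9}$$

since (6.3) then holds with $4\eta$ for $p\ge p_0=\max(2,K/\eta)$.

For an arbitrary set $A$, let $\bar a(s)$ be the mean of $1_A(s,\cdot)$ over the sphere. For $f=f_{\omega,\sigma}$, let $f^\circ(s,\cdot)$ be $f(s,\cdot)$ minus its mean over the sphere. Then

$$\operatorname{Cov}_G(1_A,f)=\operatorname{Cov}_G(\bar a,f)+P(1_Af^\circ\mid G).$$

The function $\bar a$ is an average of indicators of sets that depend on $s$ alone. By Jensen's inequality, the mean squares of the first term sum over $\sigma$ to at most $\iota_0(G)$.

For the second term, note that $\Pi$ inherits rotation invariance from $E$. So $f(s,Oz)$ and $f(s,z)$ have the same law as random functions, for every orthogonal $O$. Let $O$ be Haar distributed, and let $\varphi,\varphi'$ be square integrable functions on the sphere, with $\varphi'$ of mean zero. Denote their components in the space $\mathcal H_l$ of spherical harmonics of degree $l$ by $\varphi_l,\varphi'_l$. Schur's orthogonality relations give

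$$\mathbb E_O\langle\varphi,\varphi'\circ O\rangle^2=\sum_{l\ge1}\frac{\|\varphi_l\|^2\|\varphi'_l\|^2}{\dim\mathcal H_l}\le\frac{\|\varphi\|^2\|\varphi'\|^2}p,$$

because $\dim\mathcal H_l\ge p$ for $l\ge1$. Apply this for each $s$ to $1_A(s,\cdot)$ and $f^\circ(s,\cdot)$, and use Jensen's inequality in $s$. The second term then has mean square at most $1/p$ for each $\sigma$, which proves (6.9). $\square$
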